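# Relay-Newton: When momentum accelerates distributed Newton-type optimization, without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a network of agents that exchange only vectors can combine Newton-type preconditioning with acceleration. Neither strong convexity nor a Lipschitz gradient is assumed. The conditioning parameter is a number $\chi$ with $\nabla^2f\preceq\chi\nabla^2f_i$ for every agent $i$. For convex polynomials of bounded degree, we give a Newton-type method with momentum that converges globally in $O(\mathcal D\sqrt\chi\log(1/\varepsilon))$ rounds on every graph of diameter $\mathcal D$. The bound is independent of the dimension and the coefficients, and it holds even if the Hessian vanishes at the minimizer. For generalized linear models we classify all differentiable convex losses $\varphi$. The optimal exponent of $\chi$ is $1/q(\varphi)$, where $q(\varphi)\in[1,2]$ is an explicit growth index. The exponent is $1/\min\{k,2\}$ for $\ell_k$ regression and $1$ for logistic regression. Matching lower bounds hold on every graph for black-box algorithms with unlimited local computation.

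## I. Introduction

In distributed optimization, $n$ agents minimize the average $f$ of private functions $f_i$ by communicating with their neighbours. For smooth, strongly convex objectives with condition number $\kappa$, the worst-case number of rounds is of order $\mathcal D\sqrt\kappa\log(1/\varepsilon)$ [10], [11].

Approximate Newton methods try to remove $\kappa$ by using local curvature as a preconditioner, without transmitting Hessians. Examples are DANE [5], GIANT [2] and Network-GIANT [3], [4]. Das, Schenato and Dey [1] added heavy-ball momentum to Network-GIANT, proved linear convergence, and observed acceleration numerically. They asked for a proof of acceleration for Newton-type methods with momentum on networks, even a local one, both with and without strong convexity.

The natural parameter for such methods is a relative condition number $\chi$, which compares local and global curvature and does not depend on coordinates. Without momentum, $O(\chi\log(1/\varepsilon))$ iterations suffice [12], [13]. The improvement to $\sqrt\chi$ is classical for quadratics. Beyond quadratics, the following is known.

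- DiSCO [6] multiplies the accelerated cost by a number of damped Newton steps that depends on the initial gap.
- DANE-HB [7] and SPAG [8] accelerate locally or asymptotically, under strong convexity.
- Global acceleration holds for $\mu$-strongly convex problems with $\|\nabla^2f_i-\nabla^2f\|_2\le\delta$ [9]. Its parameter $\delta/\mu$ can be arbitrarily larger than $\chi$.
- Recent decentralized Newton methods for merely convex problems [21], [22] exchange Hessians and have sublinear global guarantees on that class.

There is also an obstruction. Dragomir, Taylor, d'Aspremont and Bolte [14] proved that Bregman gradient methods cannot be accelerated for general reference functions. Hanzely, Richtárik and Xiao [15] accelerate them under a uniform triangle-scaling inequality, but on the real line that inequality fails for $|r|^k$ whenever $k>1$ and $k\neq2$. To our knowledge, a global $\sqrt\chi$ rate independent of the dimension and the coefficients was not known even for convex quartics.

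### Our contributions

- We present Relay-Newton, an affine-invariant Newton-type method with momentum. It needs no server and transmits $O(np)$ numbers per iteration in dimension $p$.
- We prove global accelerated linear convergence without strong convexity (Theorem III.3). As a by-product, Bregman gradient methods can be fully accelerated for every convex polynomial reference function (Corollary III.4).
- We prove that the exponents of $\chi$ are optimal on every graph (Theorem IV.1).

The table gives the number of rounds per halving of the error, divided by $\mathcal D$. Constants in the two middle rows may depend on the loss and on the degree of an optional polynomial term.

| Local objectives | Upper bound | Lower bound |
|---|---|---|
| Convex polynomials of degree at most $d$ | $d^4\sqrt\chi$ | $\min\{d\sqrt\chi,\chi\}$ |
| Loss $\lvert r\rvert^k$, $k>1$ | $\chi^{1/\min\{k,2\}}$ | $\chi^{1/\min\{k,2\}}$ |
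| Any differentiable convex loss $\varphi$ | $\chi^{1/q(\varphi)+o(1)}$ | $\chi^{1/q(\varphi)}$ |
| Logistic, Huber, squared hinge, exponential | $\chi$ | $\chi$ |

Several ingredients come from earlier work. The potential argument is that of accelerated dual averaging [18]. Affine-invariant bounds on third derivatives appear in [16]. Restarting around a Bregman residual is related to [17], [19], and averaging gradients to gain smoothness is related to [20]. The lower bound develops the split chain of [10], [11].

### Organization

Section II states the problem and the assumptions. Section III presents the algorithm and its analysis. Section IV proves the lower bounds, and Section V concludes. The Appendix proves the main lemma.

### Notations

For a differentiable convex $g$, let $D_g(u,x)=g(u)-g(x)-\langle\nabla g(x),u-x\rangle$. For $A\succeq0$, let $\|v\|_A^2=v^\top Av$. The interval $[w-\rho,w+\rho]$ is written $[w\pm\rho]$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the loss and its order, defined below.

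## II. Problem formulation

### A. Problem description

Consider
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x)$$
on a connected undirected graph with $n\ge2$ agents and diameter $\mathcal D$. Agent $i$ knows only the differentiable convex function $f_i$. In one round, neighbours exchange vectors.

### B. Standing assumptions

**Assumption II.1 (Spectral similarity).** The function $f$ has a unique minimizer $x^*$, with value $f^*$. For some $\chi\ge1$, every $\chi f_i-f$ is convex.

For twice differentiable functions, this says $\nabla^2f\preceq\chi\nabla^2f_i$. The assumptions of [1] imply it with $\chi=\kappa$. It also holds when agents weight the same convex losses differently and each local weight is at least $1/\chi$ times the average weight. This includes $\ell_4$ regression on a consistent linear system of full column rank, where $\nabla^2f(x^*)=0$.

**Assumption II.2 (Local objectives).** For an integer $d\ge2$ and a differentiable, convex, non-affine loss $\varphi:\mathbb R\to\mathbb R$, each $f_i$ has the form
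$$h(x)=P(x)+\sum_j c_j\,\varphi(r_j(x)).\tag{1}$$
Here $P$ is a convex polynomial of degree at most $d$, the $r_j$ are affine, and $c_j>0$. The data $P,r_j,c_j$ depend on the agent.

We call this class $\mathcal F(\varphi,d)$. Its subclass without loss terms is $\mathcal P(d)$.

The loss has *order* $q\ge1$ if, for some $C_0\ge1$,
$$D_\varphi(r+s\Delta,r)\le C_0\,s^q\,D_\varphi(r+\Delta,r)\quad\text{for all }r,\Delta\in\mathbb R,\ s\in[0,1].\tag{2}$$
Its *growth index* $q(\varphi)$ is the supremum of its orders. This is a Bregman analogue of the lower index of an Orlicz function. Convexity gives $q(\varphi)\ge1$, and the Appendix shows $q(\varphi)\le2$. Two examples are central.

- For $\varphi(r)=|r|^k$ with $k>1$, we have $D_\varphi(r+\Delta,r)\asymp\Delta^2(|r|+|\Delta|)^{k-2}$. This follows by integrating $\varphi''$, separately for $|\Delta|\le|r|/2$ and $|\Delta|>|r|/2$. Hence $q(\varphi)=\min\{k,2\}$, and this order is attained.
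- Suppose $\varphi'$ has a finite limit at $+\infty$ or $-\infty$. For a suitable $r$, the divergence $D_\varphi(r+\Delta,r)$ is then asymptotic to a positive multiple of $|\Delta|$ in that direction. Hence $q(\varphi)=1$. This covers the last row of the table.

## III. Relay-Newton and its analysis

### A. Key steps of Relay-Newton

Suppose $\varphi$ has order $q>1$. For $\mathcal P(d)$, take $q=2$. The algorithm runs in epochs of $T\ge2$ iterations, with $\tau=1/T$. In each epoch one agent, the *leader*, supplies the preconditioner through its function $h$.

An epoch starts from $x_0=z_0$, with $v_{-1}=0$. Let $B(z)=D_h(z,x_0)$, and let $\sigma$ be uniform on $[0,2\tau]$. For $t=0,\dots,T-1$,
$$\begin{aligned}
g_t&=\tau^{-1}\,\mathbb E_\sigma\big[\sigma\,\nabla f\big(x_t+\sigma(z_t-x_t)\big)\big],\\
v_t&=(1-\tau)v_{t-1}+\tau g_t,\\
z_{t+1}&\in\arg\min_z\ \langle v_t,z\rangle+\chi\tau^q\,\psi_t(z),\qquad \psi_t=Q_t+20K\,B,\\
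x_{t+1}&=(1-\tau)x_t+\tau z_{t+1}.
\end{aligned}\tag{3}$$
The expectation is a deterministic one-dimensional integral, which each agent evaluates for its own function. For $\mathcal P(d)$ one may instead take $\sigma\equiv\tau$, so that $g_t$ is a single gradient.

It remains to define the curvature model $Q_t$. Let
$$H(w,\rho)=\frac{\varphi'(w+\rho)-\varphi'(w-\rho)}{\rho}.$$
For the $j$th term of (1), put $w_j=r_j(x_0)$ and $m_{j,t}=\max_{0\le s\le t}|r_j(x_s)-w_j|$. For $w\ne w_j$, put
$$\gamma_{j,t}(w)=\sup\big\{H(w,\rho):\ \tau|w-w_j|\le\rho\le m_{j,t}+|w-w_j|\big\}.$$
Then
$$Q_t(z)=4\|z-x_0\|^2_{\nabla^2P(x_t)}+c_\varphi\sum_jc_j\int_{w_j}^{r_j(z)}\big(r_j(z)-w\big)\gamma_{j,t}(w)\,dw.\tag{4}$$
We set $x_{-1}=x_0$ and $Q_{-1}=Q_0$. Lemma III.1 supplies the constants $c_\varphi$ and $K$.

### B. Features of Relay-Newton

- **Newton step with momentum.** For quadratic $h$, the step $z_{t+1}-x_0$ is a multiple of $-(\nabla^2h)^{-1}v_t$. In general it is a convex problem involving only the leader's data.
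- **Curvature along the slow sequence.** The model $Q_t$ follows $x_t$, which moves only a fraction $\tau$ of the way to $z_{t+1}$. The term $B$ pays for all changes in the model during an epoch.
- **Averaging along a segment.** For $q<2$, the curvature can be unbounded. The average in $g_t$ makes only its integral matter.

**Algorithm 1 (Relay-Newton).** Starting from a common point $x^{(0)}$, repeat for $k=0,1,\dots$

1. Choose a leader uniformly at random using a shared seed, and build a breadth-first tree rooted there.
2. Run (3) from $x_0=x^{(k)}$. In each iteration, sum the local contributions to $g_t$ up the tree and send $z_{t+1}$ down it.
3. Set $x^{(k+1)}=x_T$.

An epoch takes $O(\mathcal DT)$ rounds. In each iteration, each tree edge carries one vector in each direction.

### C. Convergence of Relay-Newton

Define
$$C_t=\mathbb E_\sigma\, D_h\big(x_t+\sigma(z_{t+1}-x_t),\ x_t+\sigma(z_t-x_t)\big),$$
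$$S=\tau\sum_{t=1}^TB(z_t),\qquad R_t=S+B(z_t)+B(z_{t+1}).$$

**Lemma III.1.** Let $h$ have the form (1), with order $q>1$. There are constants $c_\varphi,K,K'$ such that the following hold for all points $u,x$, all $0\le t<T$, and all sequences with $z_0=x_0$ and $x_{t+1}=(1-\tau)x_t+\tau z_{t+1}$.

- **(a)** $\tau^{-q}C_t\le\frac12D_{Q_{t-1}}(z_{t+1},z_t)+K D_h(z_{t+1},z_t)+K\tau R_t$.
- **(b)** $Q_{t-1}(z_{t+1})-Q_t(z_{t+1})\le K\tau R_t$.
- **(c)** $Q_t(u)\le K(S+B(u))$.
- **(d)** $D_h(u,x)\le K'D_h(x,u)$.
- **(e)** $Q_t$ is convex, differentiable and nonnegative, and $Q_t(x_0)=0$. On any line through $x_0$ on which $h$ is not affine, $B$ grows superlinearly in both directions.

For $\mathcal P(d)$, one may take $K=192d^6$ and $K'=d^2$, with either choice of $\sigma$. In general, $K=192d^6+O_{\varphi,q}(\log T)$ and $K'=d^2+O_{\varphi,q}(1)$. For $\varphi(r)=|r|^k$, the logarithm can be replaced by a constant.

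The proof is in the Appendix. The next result describes one epoch. It requires structure only of the leader's function.

**Proposition III.2.** Let $h$ be as in Lemma III.1. Let $f$ be any differentiable convex function with a unique minimizer such that $\chi h-f$ is convex. Then (3) is well defined, and
$$f(x_T)-f^*\le \frac{f(x_0)-f^*}{e}+\frac{21K\chi}{T^q}\,D_h(x^*,x_0).\tag{5}$$

*Proof.* If $h$ were affine on a line, then $f$ would be too. Being bounded below and convex, $f$ would be constant on that line and on all parallel lines, contradicting uniqueness. By Lemma III.1(e), the convex objective defining $z_{t+1}$ therefore tends to $+\infty$ along every ray from $x_0$. So it has a minimizer.

Put $y=x_t+\sigma(z_t-x_t)$ and $y^+=x_t+\sigma(z_{t+1}-x_t)$. Let $\ell\le f$ be the linearization of $f$ at $y$. Since $D_f\le\chi D_h$ and $0\le\sigma\le1$,
$$\begin{aligned}
f(y^+)&\le(1-\sigma)\ell(x_t)+\sigma\ell(z_{t+1})+\chi D_h(y^+,y)\\
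&\le(1-\sigma)f(x_t)+\sigma f^*+\sigma\langle\nabla f(y),z_{t+1}-x^*\rangle+\chi D_h(y^+,y).
\end{aligned}$$
Write $\mathcal E_t=f(x_t)-f^*$. Since $\mathbb E_\sigma y^+=x_{t+1}$, Jensen's inequality gives
$$\mathcal E_{t+1}\le(1-\tau)\mathcal E_t+\tau\langle g_t,z_{t+1}-x^*\rangle+\chi C_t.\tag{6}$$

Let $\lambda=\chi\tau^q$ and
$$\Psi_t=\min_z\ \langle v_t,z-x^*\rangle+\lambda\psi_t(z).$$
The minimum is attained at $z_{t+1}$, also for $t=-1$. We have $\Psi_{-1}=0$ and $\Psi_t\le\lambda\psi_t(x^*)$. Optimality of $z_t$ gives
$$\langle v_{t-1},z_{t+1}-x^*\rangle+\lambda\psi_{t-1}(z_{t+1})=\Psi_{t-1}+\lambda D_{\psi_{t-1}}(z_{t+1},z_t).$$
Substituting $\tau g_t=v_t-(1-\tau)v_{t-1}$ into (6), we obtain
$$\mathcal E_{t+1}-\Psi_t\le(1-\tau)(\mathcal E_t-\Psi_{t-1})+\lambda N_t,\tag{7}$$
where
$$N_t=\tau^{-q}C_t-(1-\tau)D_{\psi_{t-1}}(z_{t+1},z_t)-\psi_t(z_{t+1})+(1-\tau)\psi_{t-1}(z_{t+1}).$$
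Parts (a) and (b), together with $1-\tau\ge\frac12$ and $Q_{t-1}\ge0$, give
$$N_t\le2K\tau R_t-20K\tau B(z_{t+1}).$$

The weights $(1-\tau)^{T-1-t}$ lie in $[1/e,1]$, and $\tau\sum_{t<T}R_t\le3S$. Unrolling (7) and bounding $\psi_{T-1}(x^*)$ by part (c),
$$\mathcal E_T\le\frac{\mathcal E_0}{e}+\lambda\Big[21K\,B(x^*)+\Big(7-\frac{20}e\Big)KS\Big].$$
Since $20/e>7$, this proves (5). ∎

We can now state the main result.

**Theorem III.3.** Suppose Assumption II.1 holds. In cases (i) and (ii), Algorithm 1 satisfies
$$\mathbb E\big[f(x^{(k)})-f^*\big]\le2^{-k}\big(f(x^{(0)})-f^*\big)$$
from every starting point.

1. **(i)** The $f_i$ lie in $\mathcal P(d)$, and $T=\lceil180\,d^4\sqrt\chi\rceil$.
2. **(ii)** The $f_i$ lie in $\mathcal F(\varphi,d)$, the loss has order $q>1$, and $T=\lceil C(\chi\log2\chi)^{1/q}\rceil$ for a suitable $C=C(\varphi,q,d)$. For power losses, the logarithm can be omitted.
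3. **(iii)** For arbitrary differentiable convex $f_i$, a variant with $T=\lceil2\chi\rceil$ mirror steps per epoch satisfies $\mathbb E[f(x^{(k)})-f^*]\le2^{-k}D_f(x^*,x^{(0)})$ for $k\ge1$.

In particular, for every loss, $\mathcal D\chi^{1/q(\varphi)+o(1)}$ rounds per halving suffice as $\chi\to\infty$.

*Proof.* Condition on the starting point $x_0$ of an epoch. The leader is uniform, so Lemma III.1(d) gives
$$\mathbb E\,D_h(x^*,x_0)\le K'\,\mathbb E\,D_h(x_0,x^*)=K'D_f(x_0,x^*)=K'(f(x_0)-f^*).$$
If $T^q\ge168KK'\chi$, then (5) contracts the expected error by $1/e+1/8<1/2$. The choices in (i) and (ii) satisfy this condition.

For (iii), use the standard step [12], [13]
$$x_{t+1}\in\arg\min_x\ \langle\nabla f(x_t),x\rangle+\chi D_h(x,x_t).$$
It exists because its objective majorizes the coercive function $f$, up to a constant. Optimality and $D_f\le\chi D_h$ give
$$f(x_{t+1})-f^*+D_f(x^*,x_t)\le\chi D_h(x^*,x_t)-\chi D_h(x^*,x_{t+1}).$$
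Summing over $t=0,\dots,T$ yields
$$\sum_{t=1}^T\big[f(x_t)-f^*+D_f(x^*,x_t)\big]\le\chi D_h(x^*,x_0).$$
Restart from a uniformly chosen $x_t$ with $1\le t\le T$. The expectation of the bracket is then at most $\frac12D_f(x^*,x_0)$, which proves (iii).

The last assertion follows from (iii) if $q(\varphi)=1$, and from (ii) with $q\uparrow q(\varphi)$ otherwise. ∎

**Corollary III.4 (Relative smoothness).** Let $h\in\mathcal P(d)$. Let $f$ be differentiable and convex, with a unique minimizer and with $Lh-f$ convex.

1. If $f-\mu h$ is convex for some $\mu>0$, then $O(d^4\sqrt{L/\mu})$ gradients of $f$ halve the error, deterministically.
2. In general, $O_d\big(1+\sqrt{L\,D_h(x^*,x_0)/\varepsilon}\big)$ gradients give error at most $\varepsilon$.

*Proof.* For the first part, apply (5) to the reference $\mu h$, with $\chi=L/\mu$ and $\sigma\equiv\tau$. Then use
$$\mu D_h(x^*,x_0)\le d^2\mu D_h(x_0,x^*)\le d^2(f(x_0)-f^*).$$

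For the second, we use a standard decreasing regularization. Fix $B=D_h(\cdot,x_0)$ at the initial point, and put $B^*=B(x^*)$ and $F_\alpha=f+\alpha B$. The polynomial $h$ is affine on no line, so it is strictly convex and $F_\alpha$ has a unique minimizer. That minimizer satisfies $B\le B^*$.

We maintain $F_\alpha(x)-\min F_\alpha\le\alpha B^*$. This holds at $x_0$ for $\alpha=d^2L$, by Lemma III.1(d). After halving $\alpha$, the error is at most $\frac32\alpha B^*$, where $\alpha$ is the old value. Two epochs of the first part restore the invariant, at cost $O_d(\sqrt{1+L/\alpha})$. The invariant implies $f(x)-f^*\le2\alpha B^*$. Summing the costs until $2\alpha B^*\le\varepsilon$ proves the claim. ∎

**Remark III.1.** These bounds do not depend on $p$, on $n$, on the number of samples, or on the conditioning of the data. Lemma III.1(d) takes the place of strong convexity.

## IV. Lower bounds

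We use a black-box model in the style of [10], [11]. Each agent's memory initially contains only $0$. In a round, an agent may send any vectors in its memory to its neighbours. Between rounds, it may add the following vectors as often as it likes, for $x,v$ in memory and $\alpha\ge0$:

- any vector in the span of its memory;
- $\nabla F(x)$, or a weighted average of such gradients along a segment;
- $\nabla^2F(x)v$ and $(\nabla^2F(x)+\alpha I)^\dagger v$, where defined;
- the least-norm minimizer of $F-\langle v,\cdot\rangle+\alpha\|\cdot\|^2$, where it exists.

Here $F$ is the agent's own function, or a regularizer $\psi_t$ built from that function and from points in memory. The output is a vector in some agent's memory. Choices may be randomized. The model includes DANE, GIANT, HBNET-GIANT and Algorithm 1, started at $0$.

**Theorem IV.1.** Fix a connected graph, $\chi\ge112$ and $d\ge2$. Put
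$$\delta=\Big(\frac{18}\chi\Big)^{1/q(\varphi)}\ \text{ for }\mathcal F(\varphi,d),\qquad
\delta=\max\Big\{\frac{28}\chi,\ \frac{\sqrt{28/\chi}}{\lfloor d/2\rfloor}\Big\}\ \text{ for }\mathcal P(d).$$
For every $t$, there is an instance in the corresponding class, satisfying Assumption II.1, on which every output $x$ after $t$ rounds obeys
$$f(x)-f^*\ge\frac1{300}\,e^{-5\delta t/\mathcal D}\,\big(f(0)-f^*\big).$$
Relative error $\varepsilon$ therefore requires at least $\frac{\mathcal D}{5\delta}\log\frac1{300\varepsilon}$ rounds.

*Proof.* Note that $\delta\le\frac12$.

*Step 1: a link function.* We construct a differentiable convex $\Phi$ in the given class with
$$\Phi(0)=\Phi'(0)=0,\qquad \Phi'(\delta)>0,\qquad \Phi'(2)\le\chi\,\delta\,\Phi'(\delta).\tag{8}$$

For a loss, put $q=q(\varphi)$. Let $\omega(s)$ be the least constant such that $D_\varphi(r+s\Delta,r)\le\omega(s)D_\varphi(r+\Delta,r)$ for all $r,\Delta$. The function $\omega$ is nondecreasing and submultiplicative. If $\omega(s_0)\le s_0^{q'}$ for some $s_0\in(0,1)$ and $q'>q$, iteration would give $\omega(s)\le(s/s_0)^{q'}$ for all $s$. This contradicts the definition of $q$. Hence $\omega(s)\ge s^q$ on $(0,1)$.

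We can therefore choose $r,\Delta$ so that $\Phi(s)=D_\varphi(r+s\Delta/3,r)$ satisfies $\Phi(\delta)>\frac12(\delta/3)^q\Phi(3)$. Convexity gives $\delta\Phi'(\delta)\ge\Phi(\delta)$ and $\Phi'(2)\le\Phi(3)$. Since $q\le2$, (8) follows.

For polynomials, let $k=\lfloor d/2\rfloor$ and let $\mathcal T_k$ be the Chebyshev polynomial. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and
$$\Phi''(s)=\Big(\frac{1-\mathcal T_k(1-s)}{k^2s}\Big)^2.$$
This is a convex polynomial of degree $2k$. For $s=1-\cos\vartheta$,
$$\Phi''(s)=\Big(\frac{\sin(k\vartheta/2)}{k\sin(\vartheta/2)}\Big)^4.$$
Thus $\Phi''\le\min\{1,4/(k^4s^2)\}$ on $[0,2]$, and $\Phi''\ge(2/\pi)^4\ge1/7$ on $[0,k^{-2}]$. It follows that $\Phi'(2)\le4/k^2$ and $\Phi'(\delta)\ge\min\{\delta,k^{-2}\}/7$. This gives (8).

*Step 2: the instance.* Put
$$\zeta=1-\delta,\qquad a=\Phi'(\delta),\qquad b=\frac{\Phi'(1+\zeta)}{\chi},\qquad \beta=\zeta\,\frac{a-b}{a+b}.$$
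By (8), $b\le\delta a$. Hence $1>\beta\ge(1-\delta)^3\ge e^{-5\delta}$.

In the rest of this proof, subscripts on $x$ denote coordinates. For $1\le j<p$, define
$$\ell_j^\pm(x)=\beta^j\Phi(x_j\pm\zeta x_{j+1}),\qquad
g(x)=-\beta(a+b)x_1+\frac{\beta^{p-1}\zeta(a-b)}{\Phi'(1)}\,\Phi(x_p).$$
Choose two agents at distance $\mathcal D$. One *owns* the odd links $j$, and the other owns the even links. Set
$$f_i=g+\frac1\chi\sum_j(\ell_j^-+\ell_j^+)+n\Big(1-\frac1\chi\Big)\sum_{j\text{ owned by }i}\ell_j^-.$$
Then $f=g+\sum_j(\ell_j^-+\ell_j^+/\chi)$, and every $\chi f_i-f$ is convex.

At the all-ones vector $\mathbf 1$, for $1<j<p$,
$$\partial_jf=\beta^j(a+b)-\beta^{j-1}\zeta(a-b)=0.$$
The two remaining partial derivatives vanish by the choice of $g$. So $\mathbf 1$ minimizes $f$.

*Step 3: the error on a prefix.* Let $E_J$ be the span of the first $J$ coordinate vectors. The error $f(x)-f^*=D_f(x,\mathbf 1)$ is a sum of nonnegative contributions from the links and from $g$. At $x=0$, link $j$ contributes $\beta^j$ times a fixed positive number. For $x\in E_J$ with $J<p$, the links $j>J$ and the term $g$ contribute exactly what they do at $0$.

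Take $J=\lfloor t/\mathcal D\rfloor+2$. For large $p$ and all $x\in E_J$,
$$\frac{f(x)-f^*}{f(0)-f^*}\ge\frac{\sum_{J<j<p}\beta^j}{\sum_{1\le j<p}\beta^j}\ge\frac34\beta^J.$$
Now add $\eta\|x\|^2$ to every $f_i$, with $\eta>0$. This makes the minimizer unique, preserves the similarity condition, and raises $f^*$ by at most $\eta p$. For small $\eta$, the ratio remains at least
$$\tfrac12\beta^J\ge\tfrac1{300}\,e^{-5\delta t/\mathcal D}.$$

*Step 4: propagation.* Suppose agent $i$ does not own link $j$. On $E_j$, the two terms of that link have equal weights and equal residuals, so their derivatives in coordinate $j+1$ cancel. Later links and the term $\Phi(x_p)$ have zero gradient there. Hence $\nabla f_i(E_j)\subseteq E_j$.

The same holds for every $\psi_t$ built from points of $E_j$. Indeed, the paired terms receive identical models in (4), and the models of later terms are stationary on $E_j$.

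Whenever $\nabla F(E_j)\subseteq E_j$, the Hessians of $F$ at points of $E_j$ preserve $E_j$. By convexity, orthogonal projection onto $E_j$ does not increase $F$. Every permitted local operation therefore preserves $E_j$.

So only the owner of link $j$ can leave $E_j$ without receiving a vector from outside $E_j$. The owner of link $j+1$ must receive such a vector before it can leave $E_{j+1}$, which takes at least $\mathcal D$ further rounds. By induction, no agent leaves $E_j$ before round $(j-1)\mathcal D$. Since $(J-1)\mathcal D>t$, the output lies in $E_J$, and Step 3 applies. ∎

**Remark IV.1.** Consider weighted logistic regression with a linear term and a ridge term. Theorem IV.1 rules out a global accelerated rate that depends on $\chi$ alone. This is consistent with the experiments in [1], which concern a single well-regularized instance. Near a nondegenerate minimizer, such a problem is almost quadratic.

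## V. Conclusion

Under spectral similarity, the attainable acceleration is governed by how Bregman divergences grow along rays. Convex polynomials admit the full $\sqrt\chi$ rate, globally and without strong convexity. For generalized linear models, the optimal exponent is $1/q(\varphi)$.

These results concern a new algorithm that uses spanning trees and a rotating leader. They do not analyze the gossip recursion of [1], and they count communication rather than local computation. Three questions remain open: a leaderless gossip version, the exact dependence on the degree, and lower bounds for arbitrarily encoded messages.## Appendix: Proof of Lemma III.1

All quantities in (a)–(d) are additive over the terms of (1), so we treat each term separately. For each term, convexity and $B(x_0)=0$ give
$$B(x_t)\le\tau\sum_{s=1}^t(1-\tau)^{t-s}B(z_s)\le S.\tag{9}$$
Throughout, $\Delta=z_{t+1}-z_t$.

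### A. The polynomial term

Markov's inequality [23] states that a real polynomial $\pi$ of degree at most $d$ satisfies $\max_{[0,1]}|\pi'|\le2d^2\max_{[0,1]}|\pi|$.

Suppose a multivariate polynomial of degree at most $d$ is bounded in absolute value by $A$ on a convex set $\Omega$. Apply Markov's inequality on segments starting at $y\in\Omega$, and write $a-a'=(a-y)-(a'-y)$. This shows that its derivative at $y$, in any direction from $\Omega-\Omega$, is at most $4d^2A$ in absolute value.

If $0\le B\le R$ on $\Omega$, iterate this observation starting from $B-R/2$. For $y\in\Omega$ and $v,w\in\Omega-\Omega$, we get
$$\nabla^2P(y)[v,v]\le8d^4R,\qquad|\nabla^3P(y)[w,v,v]|\le32d^6R.\tag{10}$$

Take $\Omega=\operatorname{conv}\{x_0,x_{t-1},z_t,z_{t+1}\}$. By (9), $B\le R_t$ on $\Omega$. By Taylor's theorem, the divergence inside $C_t$ equals $\frac12\sigma^2\|\Delta\|^2_{\nabla^2P(\xi)}$, where $\xi=(1-\sigma)x_t+\sigma z'$ for some $z'\in[z_t,z_{t+1}]$.

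The point $\xi$ gives weight at least $1-3\tau$ to $x_{t-1}$. Hence $\xi-x_{t-1}\in3\tau(\Omega-\Omega)$, and (10) yields
$$C_t\le2\tau^2\big(\|\Delta\|^2_{\nabla^2P(x_{t-1})}+96d^6\tau R_t\big).$$
Since $q\le2$, this proves (a) with $K=192d^6$.

Similarly, $x_t-x_{t-1}\in\tau(\Omega-\Omega)$ gives (b) with constant $128d^6$. Applying (10) on $\operatorname{conv}\{x_0,x_t,u\}$ gives (c) with constant $32d^4$.

For (d), let $\pi(s)=D_P(u+s(x-u),u)$. It takes values in $[0,\pi(1)]$ on $[0,1]$. Markov's inequality applied to $\pi-\pi(1)/2$ gives
$$D_P(u,x)+D_P(x,u)=\pi'(1)\le d^2D_P(x,u).$$

For (e), the claims about $Q_t$ are immediate. On a line through $x_0$, $B$ is a nonnegative polynomial with a zero. It therefore either vanishes identically or grows at least quadratically.

### B. A loss term

Replace every point by its residual, so that all points are real numbers and $h=\varphi$. Let $\nu$ be the atomless measure with $\nu([a,b])=\varphi'(b)-\varphi'(a)$. Then $H(w,\rho)=\nu([w\pm\rho])/\rho$.

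*Consequences of (2).* Let $J$ be the interval with endpoints $r$ and $r+v$. Let $I\subseteq J$ have endpoint $r$ and length $s|J|$, with $s\le\frac12$. Then
$$|I|\,\nu(I)\le D_\varphi(r+2sv,r)\le C_0(2s)^q\,|J|\,\nu(J).$$
Any subinterval of $J$ shares an endpoint with an interval in $J$ that contains it and has length at least $|J|/2$. Hence
$$\nu(I)\lesssim(|I|/|J|)^{q-1}\,\nu(J)\qquad\text{for all intervals }I\subseteq J.\tag{11}$$
If $q>2$, summing (11) over fine partitions would give $\nu=0$. This proves $q(\varphi)\le2$.

Since $q>1$, (11) shows that removing a small fixed fraction of an interval at one end leaves at least half of its mass. Repeating this a bounded number of times gives the *doubling property*: nested intervals of comparable length have comparable mass. In particular, every interval has positive mass.

The divergence $D_\varphi(r+v,r)$ is at most $|v|\nu(J)$. It is at least $|v|/2$ times the mass of the half of $J$ next to $r$. By doubling,
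$$D_\varphi(r+v,r)\asymp|v|\,\nu(J)\asymp v^2H(r,|v|).\tag{12}$$
This proves (d). Together with (2), it also shows that $B$ grows at least like the $q$th power of the distance. Doubling further implies that $H(w,\rho)\asymp H(w',\rho')$ whenever $\rho\asymp\rho'$ and $|w-w'|\lesssim\rho$.

*Part (a).* Assume $\Delta\ne0$, since otherwise $C_t=0$. Write $x=x_t$, $z=z_t$, $l=|z-x|$ and $\rho=l+|\Delta|$. With $y=x+\sigma(z-x)$,
$$D_\varphi(y+\sigma\Delta,y)\le2\tau|\Delta|\ \nu([y\pm2\tau|\Delta|]).$$
The intervals on the right lie in $[x\pm2\tau\rho]$. The point $y$ is uniform on an interval of length $2\tau l$. So each fixed point is covered with probability at most $\min\{1,2|\Delta|/l\}\le3|\Delta|/\rho$. Fubini's theorem, (11) and doubling give
$$C_t\le\frac{6\tau\Delta^2}{\rho}\,\nu([x\pm2\tau\rho])\lesssim\tau^q\Delta^2H(z,\rho).$$
We bound $\Delta^2H(z,\rho)$ in three cases.

1. Suppose $l\le2|\Delta|$. Then $\rho\asymp|\Delta|$, and (12) gives $\Delta^2H(z,\rho)\lesssim D_\varphi(z_{t+1},z_t)$.

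2. Suppose $2|\Delta|<l<\tau|z-x_0|$. Then $\rho\le\frac32\tau|z-x_0|$. By (11) and (12),
$$\Delta^2H(z,\rho)\le\rho\,\nu([z\pm\rho])\lesssim\tau^qB(z)\le\tau R_t.$$

3. Suppose $l>2|\Delta|$ and $l\ge\tau|z-x_0|$, so that $t\ge1$. Let $w$ lie between $z_t$ and $z_{t+1}$. Then $\tau|w-x_0|\le\rho$. Since $l=(1-\tau)|z-x_{t-1}|$, we also have
$$m_{t-1}+|w-x_0|\ge l-|\Delta|\ge\rho/3.$$
The range of radii defining $\gamma_{t-1}(w)$ therefore meets $[\rho/3,\rho]$, and $\gamma_{t-1}(w)\gtrsim H(z,\rho)$. Integrating gives
$$D_{Q_{t-1}}(z_{t+1},z_t)\gtrsim c_\varphi\,\Delta^2H(z,\rho).$$

Choosing $c_\varphi$ large enough proves (a).

*Part (b).* The function $\gamma_t$ is nondecreasing in $t$, so $Q_{t-1}\le Q_t$.

*Part (c).* Let $u\ne x_0$ and $R=m_t+|u-x_0|$. Let $U$ be the segment between $x_0$ and $u$. Round each radius in the definition of $\gamma_t$ up to the nearest $\rho_i=2^{-i}R$, $i\ge0$. For $w\in U$, this gives
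$$\gamma_t(w)\le2\sum_{i\ge0}H(w,\rho_i)\,\mathbf 1\{|w-x_0|\le T\rho_i\}.$$
By Fubini's theorem, (11) and doubling,
$$\begin{aligned}
\int_U\gamma_t&\le4\sum_{i\ge0}\nu\big([x_0\pm(\min\{R,T\rho_i\}+\rho_i)]\big)\\
&\lesssim\nu([x_0\pm R])\sum_{i\ge0}\min\{1,T2^{-i}\}^{q-1}\\
&\lesssim(\log T)\,\nu([x_0\pm R]).
\end{aligned}$$
Consequently, by doubling, (12) and (9),
$$Q_t(u)\lesssim(\log T)\,R\,\nu([x_0\pm R])\lesssim(\log T)\Big(B(u)+\max_{s\le t}B(x_s)\Big)\le(\log T)(B(u)+S).$$
This proves (c). It also shows that $\gamma_t$ is locally integrable, which completes (e).

Finally, let $\varphi(r)=|r|^k$. Then $H(w,\rho)\asymp(|w|+\rho)^{k-2}$, and the right side is monotone in $\rho$. Hence $\gamma_t(w)\lesssim\varphi''(w)+H(w,R)$ almost everywhere on $U$. This gives $\int_U\gamma_t\lesssim\nu([x_0\pm R])$, so the logarithm disappears. ∎
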